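# A Minimax Proof of the One-Extra Player Reduction of Convex GNEPs to NEPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lefebvre, Salas, and Schmidt (2025) reduce convex generalized Nash equilibrium problems to standard ones by adding a player who chooses multipliers from a box. Their proof rests on exact penalization, strong duality, Michael's selection theorem, and subdifferential calculus. We give a short proof that uses only the minimax theorem and one convergent subsequence. It applies to convex games with compact strategy sets, bounded objectives, continuous constraints, and a relaxed Slater condition for every choice of the rivals. Differentiability is not needed. The argument also yields the reductions for convex quasi-variational inequalities under Slater's condition, and for linear and binary linear games with compact strategy sets and bounded objectives in which every player is always feasible.

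*2020 Mathematics Subject Classification.* 91A10, 90C25, 90C33.

*Key words and phrases.* Generalized Nash equilibrium problems, Saddle points, Slater's condition, Reformulation.

## 1. Introduction

In a Nash equilibrium problem (NEP), the players affect each other only through their objectives. In a generalized Nash equilibrium problem (GNEP), they also restrict each other's choices. A natural way to remove such coupling constraints is to put a price on them. Theorem 3.1 of Lefebvre, Salas, and Schmidt (2025), referred to as LSS below, states that for convex games satisfying a Slater-type condition, one additional player can set all prices within a fixed box. The resulting NEP has the same equilibria after projection.

The difficulty is uniformity. One box has to work for all strategies of the rivals, although linear coupling constraints may have no slack and their multipliers may form unbounded sets.

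### 1.1. Our Contributions.

We give a simpler proof of this theorem. LSS first pass to a nonsmooth penalized game, whose exactness they derive from uniform estimates for optimal multipliers. They use a vertex bound for linear programs, strong duality, lower semicontinuity of the feasible-set map, and a continuous selection of Slater points. Subdifferential calculus then leads to the game with the extra player.

We use none of these steps. We show directly that, once the box is large enough, every saddle point of a player's Lagrangian is feasible. The minimax theorem supplies a saddle point without any constraint qualification, and one chain of inequalities gives both inclusions. The whole proof consists of two short lemmas in Section 3.

We keep the compactness, convexity, and relaxed Slater assumptions of LSS and drop differentiability. The continuity in the rivals' variables that their proof uses is made explicit, in a weaker form. Example 2.1 shows that the theorem is false without such a hypothesis.

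### 1.2. Literature Review.

The theorem and the games considered here are due to LSS, and we are not aware of a proof other than theirs. Exact penalization of GNEPs was studied by Facchinei and Pang (2006), Facchinei and Kanzow (2010), and Ba and Pang (2022). Dividing by the penalty parameter and passing to a limit is a standard device in this area. Ba and Pang stress that the decisive issue is the feasibility of penalized equilibria, which is also our starting point. A price-setting player already appears in Arrow and Debreu (1954). Tatarenko and Kamgarpour (2025), among others, use a dual player with a common, unbounded multiplier to describe variational equilibria.

The closest precedent for our argument is the theory of pseudonormality and enhanced Fritz John conditions of Bertsekas and Ozdaglar (2002) and Bertsekas, Ozdaglar, and Tseng (2006). From it we borrow the idea that a limiting multiplier has a positive product with the constraint values along an approximating sequence; see (2). The relative-interior step is classical as well (Rockafellar 1970, Section 21). Our contribution is to apply these ideas to saddle points while the rivals' strategies vary. Existence and uniform boundedness of suitable multipliers then come from a single argument.

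### 1.3. Organization of the Paper.

Section 2 fixes the setting, and Section 3 proves the main theorem. Sections 4 and 5 reuse the argument for quasi-variational inequalities and for linear and binary games. Section 6 concludes.

## 2. Problem Statement

Player $\nu\in[N]:=\{1,\dots,N\}$ has a strategy set $X^\nu\subset\mathbb R^{n_\nu}$. Let $X:=\prod_\nu X^\nu$ and $X^{-\nu}:=\prod_{\mu\ne\nu}X^\mu$, and let $\theta_\nu:X\to\mathbb R$ and $g_\nu:X\to\mathbb R^{m_\nu}$ be given. For fixed $x^{-\nu}\in X^{-\nu}$, the player solves

$$\min_{x^\nu\in X^\nu}\ \{\theta_\nu(x^\nu,x^{-\nu}):\ g_\nu(x^\nu,x^{-\nu})\le0\}.\tag{$\mathcal P_\nu$}$$

We write $\mathcal E_{\rm GNEP}$ for the set of all $x\in X$ such that $x^\nu$ solves $(\mathcal P_\nu)$ for every $\nu$.

In the extended game with parameter $\rho>0$, player $\nu$ solves

$$\min_{x^\nu\in X^\nu}\ \theta_\nu(x^\nu,x^{-\nu})+\rho\,u_\nu^\top g_\nu(x^\nu,x^{-\nu}),\tag{$\mathcal P_\nu^\rho$}$$

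and an extra player chooses $u=(u_\nu)_{\nu\in[N]}$ to solve

$$\max_{0\le u\le1}\ \sum_{\nu=1}^N u_\nu^\top g_\nu(x).\tag{$\mathcal P_{N+1}$}$$

The set of Nash equilibria $(x,u)$ of this game is denoted by $\mathcal E^\rho_{\rm NEP}$.

**Standing Assumption.** For every $\nu\in[N]$, the following hold.

(i) The set $X^\nu$ is non-empty and compact, and $(\mathcal P_\nu)$ has a feasible point for every $x^{-\nu}\in X^{-\nu}$.

(ii) The function $\theta_\nu$ is bounded on $X$, and $g_\nu(x^\nu,\cdot)$ is continuous for every $x^\nu\in X^\nu$.

We call a constraint *linear* if $g_{\nu,i}(x)=a^\top x^\nu+b(x^{-\nu})$ for a fixed vector $a$ and some function $b$. All other constraints are *nonlinear*. In particular, affine functions of $x$, as in Lemma 3.1 of LSS, are linear.

Part (i) is the standing assumption of LSS. Part (ii) follows from the continuity of $\theta_\nu$ and $g_\nu$, which they do not list as an assumption but invoke in the proof of their Lemma 3.2. The next example shows that neither half of (ii) can be omitted and that the vector $a$ must be fixed.

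**Example 2.1.** One player chooses $p\in[0,1]$, with a constant objective and no coupling constraint. The other chooses $y\in[-1,1]$ and has one of the following sets of data.

(a) $g=y$, and $\theta=-y/p$ for $p>0$, with $\theta(y,0)=0$.

(b) $\theta=-y$, and $g=py$ for $p>0$, with $g(y,0)=-1$.

(c) $\theta=-y$, and $g=py$ for all $p$.

All functions are affine in $y$. The point $y=-1/2$ is always strictly feasible in (a) and (b), and always feasible in (c). In each case, $(0,p)\in\mathcal E_{\rm GNEP}$ for all $p>0$. However, $y=0$ minimizes $\theta+\rho ug$ only if $\rho u=1/p$, which is impossible for $p<1/\rho$. Hence, no finite $\rho$ works.

**Notation.** We write $\operatorname{ri}$ for the relative interior, $\operatorname{conv}$ for the convex hull, and $\operatorname{proj}_x$ for the projection onto the $x$ variables. A *saddle point* of $L:Y\times U\to\mathbb R$ is a pair $(y,u)\in Y\times U$ with

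$$L(y,v)\le L(y,u)\le L(z,u)\qquad\text{for all }(z,v)\in Y\times U.$$

## 3. Convex Problems

The main theorem requires two further assumptions.

**Assumption 3.1** (Convexity)**.** For all $\nu$ and $x^{-\nu}\in X^{-\nu}$, the set $X^\nu$ is convex, and the functions $\theta_\nu(\cdot,x^{-\nu})$ and $g_{\nu,i}(\cdot,x^{-\nu})$ are convex and continuous on $X^\nu$.

**Assumption 3.2** (Relaxed Slater Condition)**.** For all $\nu$ and $x^{-\nu}\in X^{-\nu}$, some point of $\operatorname{ri}(X^\nu)$ satisfies all constraints of $(\mathcal P_\nu)$, and satisfies the nonlinear ones strictly.

We quote one result, the classical minimax theorem (Rockafellar 1970, Corollary 37.6.2).

> *Let $Y$ and $U$ be non-empty compact convex subsets of Euclidean spaces. If $L:Y\times U\to\mathbb R$ is continuous, convex in its first argument, and concave in its second, then $L$ has a saddle point.*

Fix a player, drop the index $\nu$, and write $y\in Y:=X^\nu$ and $p\in P:=X^{-\nu}$. The player's problem becomes

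$$\min_{y\in Y}\ \{\theta(y,p):\ g(y,p)\le0\}.\tag{$\mathcal Q_p$}$$

The two lemmas below concern this parametric problem only, with $Y$ and $P$ compact. On $Y\times U$ with $U:=[0,1]^m$, define

$$L_{\rho,p}(y,u):=\theta(y,p)+\rho\,u^\top g(y,p).$$

At a saddle point $(y,u)$, the vector $u$ maximizes $u^\top g(y,p)$ over $U$. Therefore,

$$g_i(y,p)>0\ \Rightarrow\ u_i=1,\qquad\qquad u_i>0\ \Rightarrow\ g_i(y,p)\ge0.\tag{1}$$

**Lemma 3.1.** *Let Assumption 3.2 hold. There is $\bar\rho>0$ such that, for all $\rho\ge\bar\rho$ and $p\in P$, every saddle point $(y,u)$ of $L_{\rho,p}$ satisfies $g(y,p)\le0$.*

*Proof.* Otherwise, there are $\rho_k\to\infty$, $p_k\in P$, and saddle points $(y_k,u_k)$ of $L_{\rho_k,p_k}$, each violating a constraint. Along a subsequence, $p_k\to\bar p\in P$, $u_k\to\bar u\in U$, and $g_j(y_k,p_k)>0$ for a fixed index $j$. Put $h:=\bar u^\top g$.

By (1), we have $\bar u_j=1$. If $\bar u_i>0$, then for large $k$ also $u_{k,i}>0$, and so $g_i(y_k,p_k)\ge0$. After discarding finitely many terms, we thus have

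$$h(y_k,p_k)\ \ge\ g_j(y_k,p_k)\ >\ 0\qquad\text{for all }k.\tag{2}$$

Let $C:=\sup\theta-\inf\theta<\infty$. By (1) and since $y_k$ minimizes $L_{\rho_k,p_k}(\cdot,u_k)$,

$$0\ \le\ u_k^\top g(y_k,p_k)\ \le\ u_k^\top g(z,p_k)+C/\rho_k\qquad\text{for all }z\in Y.\tag{3}$$

Letting $k\to\infty$ with $z$ fixed gives $h(\cdot,\bar p)\ge0$ on $Y$.

Let $\bar y\in\operatorname{ri}(Y)$ be the point that Assumption 3.2 provides for $\bar p$. The terms $\bar u_ig_i(\bar y,\bar p)$ are non-positive and have a non-negative sum, so they all vanish. Hence, $\bar u_i=0$ for every nonlinear constraint, and $h$ has the form $h(z,p)=a^\top z+b(p)$. Moreover, $h(\bar y,\bar p)=0$, so $\bar y$ minimizes $a^\top z$ over $Y$. A linear function that attains its minimum at a relative interior point is constant on the set. Thus, $h(z,p)$ does not depend on $z\in Y$.

By (2), $h(\cdot,p_k)$ is therefore positive on all of $Y$. But it is non-positive at any feasible point of $(\mathcal Q_{p_k})$, and such a point exists. This is a contradiction. $\square$

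**Lemma 3.2.** *Suppose that $L_{\rho,p}$ has a saddle point and that all its saddle points $(y,u)$ satisfy $g(y,p)\le0$. Then $z$ solves $(\mathcal Q_p)$ if and only if $(z,u)$ is a saddle point of $L_{\rho,p}$ for some $u\in U$.*

*Proof.* Write $L:=L_{\rho,p}$. For every saddle point $(y,u)$ and every feasible $z$,

$$\theta(y,p)=L(y,0)\le L(y,u)\le L(z,u)\le\theta(z,p).\tag{4}$$

Since $y$ is feasible, it solves $(\mathcal Q_p)$.

Conversely, let $z$ solve $(\mathcal Q_p)$ and take any saddle point $(y,u)$. Then $\theta(z,p)\le\theta(y,p)$, so equality holds throughout (4). For all $z'\in Y$ and $v\in U$, it follows that

$$L(z,v)\le\theta(z,p)=L(z,u)=L(y,u)\le L(z',u).$$

Thus, $(z,u)$ is a saddle point. $\square$

**Theorem 3.1.** *Let the Standing Assumption and Assumptions 3.1 and 3.2 hold. Then there is $\bar\rho<\infty$ such that*

$$\mathcal E_{\rm GNEP}=\operatorname{proj}_x(\mathcal E^\rho_{\rm NEP})\qquad\text{for all }\rho\ge\bar\rho.$$

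*Proof.* Let $\bar\rho$ be the largest of the $N$ thresholds from Lemma 3.1, and let $\rho\ge\bar\rho$. Problem $(\mathcal P_{N+1})$ separates into the blocks $u_\nu$. Hence, $(x,u)\in\mathcal E^\rho_{\rm NEP}$ if and only if, for every $\nu$, the pair $(x^\nu,u_\nu)$ is a saddle point of that player's function $L_{\rho,x^{-\nu}}$. These functions have saddle points by Assumption 3.1 and the minimax theorem. So, by Lemmas 3.1 and 3.2, a suitable $u_\nu$ exists if and only if $x^\nu$ solves $(\mathcal P_\nu)$. $\square$

The objective in $(\mathcal P^\rho_\nu)$ is a non-negative combination of the original functions, and $(\mathcal P_{N+1})$ is a linear program. This gives the preservation of problem classes stated in Corollary 3.1 of LSS.

**Remark 3.1.** If there is $\sigma>0$ such that every $p$ admits a point $z\in Y$ with $g_i(z,p)\le-\sigma$ for all $i$, the estimate in (3) gives the classical bound $\|u\|_1\le C/(\rho\sigma)$ at every saddle point. By (1), any $\bar\rho>C/\sigma$ then works. The limit argument is needed for linear constraints without slack.

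The slack of the nonlinear constraints, which is used in Lemma 3.2 of LSS, does not control the multipliers of such constraints. For instance, when $-y$ is minimized over $[-1,1]$ subject to $y\le0$, $-y\le0$, and $y^2-1\le0$, the vector $(t+1,t,0)$ is an optimal multiplier for every $t\ge0$. Our proof needs no bound on the set of all multipliers.

## 4. Excursus: Quasi-Variational Inequalities

In this section, $X\subset\mathbb R^n$, $F:X\to\mathbb R^n$, and $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. Let $K(x):=\{y\in X:g(y,x)\le0\}$. The quasi-variational inequality (QVI) asks for $x\in K(x)$ with $F(x)^\top(y-x)\ge0$ for all $y\in K(x)$.

**Assumption 4.1.** The set $X$ is non-empty, compact, and convex, $F$ is bounded, and $g$ is continuous. For every $x\in X$, the functions $g_i(\cdot,x)$ are convex and differentiable, and $g(\bar y,x)<0$ for some $\bar y\in\operatorname{ri}(X)$.

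We recover the reduction in Section 4 of LSS.

**Theorem 4.1.** *Let Assumption 4.1 hold and let $\rho$ be sufficiently large. Then $x\in X$ solves the QVI if and only if there is $\lambda\in[0,\rho]^m$ such that*

$$\Big(F(x)+\sum_{i=1}^m\lambda_i\nabla_yg_i(x,x)\Big)^{\!\top}(y-x)-g(x,x)^\top(\mu-\lambda)\ge0\quad\text{for all }(y,\mu)\in X\times[0,\rho]^m.\tag{5}$$

*Proof.* Take $Y=P=X$ and $\theta(y,p)=F(p)^\top y$. Then $x$ solves the QVI if and only if it solves $(\mathcal Q_x)$. By the minimax theorem and Lemmas 3.1 and 3.2, this means that $(x,u)$ is a saddle point of $L_{\rho,x}$ for some $u$. Put $\lambda=\rho u$. The choices $\mu=\lambda$ and $y=x$ split (5) into the first-order conditions for the two saddle point inequalities. These conditions are necessary and sufficient by convexity. $\square$

## 5. Linear and Pure Integer Linear Problems

LSS also treat linear games without a Slater condition. For these, only the end of the proof of Lemma 3.1 changes.

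**Assumption 5.1** (Linearity)**.** For every $\nu$, the set $\operatorname{conv}(X^\nu)$ is a polytope, all coupling constraints are linear, and $\theta_\nu(\cdot,x^{-\nu})$ is affine for all $x^{-\nu}\in X^{-\nu}$.

**Lemma 5.1.** *Lemma 3.1 remains true with Assumption 5.1 in place of Assumption 3.2.*

*Proof.* Argue as before up to (2), which did not use Assumption 3.2. The minimizers of the affine function $L_{\rho_k,p_k}(\cdot,u_k)$ over $Y$ form the intersection of $Y$ with a face of $\operatorname{conv}(Y)$. There are finitely many faces, so along a subsequence this set does not depend on $k$.

Fix $k$. Then $y_k$ minimizes $L_{\rho_\ell,p_\ell}(\cdot,u_\ell)/\rho_\ell$ for every $\ell$, and hence also the pointwise limit $h(\cdot,\bar p)$. By linearity, $h(\cdot,p_k)-h(\cdot,\bar p)$ is constant, so $y_k$ minimizes $h(\cdot,p_k)$ as well. By (2), this function is positive on $Y$, which contradicts the feasibility of $(\mathcal Q_{p_k})$. $\square$

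**Theorem 5.1.** *Let the Standing Assumption and Assumption 5.1 hold, and let every $X^\nu$ be convex. Then $\mathcal E_{\rm GNEP}=\operatorname{proj}_x(\mathcal E^\rho_{\rm NEP})$ for all sufficiently large $\rho$.*

*Proof.* Repeat the proof of Theorem 3.1 with Lemma 5.1 in place of Lemma 3.1. $\square$

For binary games, the minimax theorem does not apply, but the lifting of LSS has an explicit saddle point. The next result is their Theorem 5.1, with the extra player maximizing as in their proof. The identity for the 1-norm used below is also taken from that proof.

**Theorem 5.2.** *Let the Standing Assumption hold. For all $\nu$, let $X^\nu\subseteq\{0,1\}^{n_\nu}$, let $g_\nu$ be an affine function of $x$, and let $\theta_\nu(\cdot,x^{-\nu})$ be affine for all $x^{-\nu}$. With $d_\nu:=\sum_{\mu\neq\nu}n_\mu$, define*

$$\tilde X^\nu:=\{(x^\nu,z^\nu)\in X^\nu\times[0,1]^{d_\nu}:\ g_\nu(x^\nu,z^\nu)\le0\}.$$

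*Consider the NEP in which player $\nu$ minimizes $\theta_\nu(x)+\rho\,w_\nu^\top(z^\nu-x^{-\nu})$ over $\tilde X^\nu$ and an extra player maximizes $\sum_\nu w_\nu^\top(z^\nu-x^{-\nu})$ over $-1\le w\le1$. For all sufficiently large $\rho$, the projection of its set of equilibria onto $x$ is $\mathcal E_{\rm GNEP}$.*

*Proof.* Fix $\nu$. Take $Y=\tilde X^\nu$, which is a finite union of polytopes, $P=X^{-\nu}$, and the constraints $z-p\le0$ and $p-z\le0$. Then $(\mathcal Q_p)$ is feasible, and its solutions are the pairs $(x^\nu,p)$ for which $x^\nu$ solves $(\mathcal P_\nu)$ at $x^{-\nu}=p$. The two multiplier vectors enter $L_{\rho,p}$ only through their difference $w$, which ranges over $[-1,1]^{d_\nu}$. By Lemma 5.1, all saddle points are feasible for large $\rho$.

Since $p$ is binary, the vector $\bar w$ with entries $1-2p_i$ satisfies $\bar w^\top(z-p)=\|z-p\|_1$ for all $z\in[0,1]^{d_\nu}$. So $\bar w$ is a best response to every point of $Y$, and it forms a saddle point with any minimizer of $L_{\rho,p}(\cdot,\bar w)$. Lemma 3.2 therefore applies, and we conclude as in the proof of Theorem 3.1. $\square$

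## 6. Conclusion

Under the assumptions of Section 3, the reduction comes down to two facts: saddle points on a box exist, and on a large box they are feasible. The first is the minimax theorem, and the second follows from one limit argument. In the setting of Remark 3.1 the threshold for $\rho$ is explicit, but in general our proof shows only that it exists. We have not revisited the characterization for mixed-integer games in Section 6 of LSS.

## References

Arrow, K. J. and G. Debreu (1954). "Existence of an Equilibrium for a Competitive Economy." In: *Econometrica* 22.3, pp. 265–290.

Ba, Q. and J.-S. Pang (2022). "Exact Penalization of Generalized Nash Equilibrium Problems." In: *Operations Research* 70.3, pp. 1448–1464.

Bertsekas, D. P. and A. E. Ozdaglar (2002). "Pseudonormality and a Lagrange Multiplier Theory for Constrained Optimization." In: *Journal of Optimization Theory and Applications* 114.2, pp. 287–343.

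Bertsekas, D. P., A. E. Ozdaglar, and P. Tseng (2006). "Enhanced Fritz John Conditions for Convex Programming." In: *SIAM Journal on Optimization* 16.3, pp. 766–797.

Facchinei, F. and C. Kanzow (2010). "Penalty Methods for the Solution of Generalized Nash Equilibrium Problems." In: *SIAM Journal on Optimization* 20.5, pp. 2228–2253.

Facchinei, F. and J.-S. Pang (2006). "Exact penalty functions for generalized Nash problems." In: *Large-Scale Nonlinear Optimization*. Ed. by G. Di Pillo and M. Roma. Springer, pp. 115–126.

Lefebvre, H., D. Salas, and M. Schmidt (2025). *A One-Extra Player Reduction of GNEPs to NEPs*. Preprint. URL: https://optimization-online.org/?p=32565.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Tatarenko, T. and M. Kamgarpour (2025). *Convergence Rate of Generalized Nash Equilibrium Learning in Strongly Monotone Games with Linear Constraints*. URL: https://arxiv.org/abs/2507.12112.
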